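\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{A Sharp Length Law for In-Context Certificates\\
and the Limits of Example Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

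\begin{document}
\maketitle

\begin{abstract}
We solve two compression problems for certificates of in-context determinacy. The first concerns length: if $n$ independent examples force the answer to a query, how many of them must be kept? For binary task families of fixed VC dimension $d$, the worst-case expected number is $(1-1/d+o(1))n$, and the same law holds for Littlestone dimension. The upper bound needs no assumption on the input distribution. The lower bound is attained by linear functions on $\F_Q^d$ when each example reports a rejected answer, although $d$ examples suffice when the answers themselves are shown. The second problem concerns selection: can a carefully chosen subcontext eliminate hypotheses faster than a random one? Suppose each example eliminates hypotheses pairwise independently with probability $p$, the number of hypotheses is polynomial in $1/p$, and the context has length $p^{-1-o(1)}$. We show that, with high probability, every subcontext leaves asymptotically the expected number of hypotheses, until that number falls to $p^{-1-o(1)}$. In the linear family the shortest certificate then has $(d-1+o(1))Q\ln Q$ examples. Its length remains of order $Q\ln Q$ in contexts as long as $Q^{d-\gamma}$, for every fixed $\gamma\in(0,1)$, while a teacher who chooses the rejections needs only $Q-1$.
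\end{abstract}

\section{Introduction}

This paper measures how much of a context is needed to certify the answer that it forces. The first target is \emph{certificate length}. Draw $n$ inputs independently and label them by a hypothesis from a binary task family of VC dimension $d$. Outside an event of vanishing probability, if these examples force a query, then at most
\[
\Bigl(1-\frac1d+o(1)\Bigr)n
\]
of them already force it. The factor $1-1/d$ cannot be lowered, even for families of Littlestone dimension $d$ (Theorem~\ref{thm:law}). The second target is \emph{example selection}. If a random example eliminates each of $M$ hypotheses with probability $p$, then $b$ examples leave $M(1-p)^b$ of them on average. We show that pairwise independence makes this count asymptotically correct for all subcontexts at once, including those chosen after the whole context has been inspected, in the range that governs certificate length (Theorem~\ref{thm:uniform}).

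Alpay and Alakkad formulate in-context determinacy through finite forcing subcontexts \cite{AA}. In their linear family over $\F_Q$, forcing is membership in a row space, so a minimal certificate has at most $d$ examples. For general families they obtain finite certificates by compactness and show that minimization is NP-complete. They then ask for numerical bounds, and name quantifier rank, VC dimension and Littlestone dimension among the candidate parameters. We determine exactly what the last two parameters give for random contexts. The extremal example is their own linear family with exact-match labels: an example is an input together with an answer that was rejected. Its label is the truth value of one atomic formula over the field.

Learning theory has several related measures. Teaching dimension lets the teacher choose the examples \cite{GK}. Version-space compression keeps enough of a sample to preserve all its consequences \cite{WHE}. The closest work is that of Blum, Hanneke, Pabbaraju and Saless, who study certificates for a single prediction \cite{BHPS}. They characterize worst-case length by the hollow star number and observe that an adversarial sample can be needed in full at VC dimension one. They also bound the sample size needed for certification in terms of a distribution-dependent coefficient. These results give no bound below $n$ in terms of $n$ and $d$ alone.

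The nearest quantitative results concern hitting sets. Koml\'os, Pach and Woeginger show that $(d+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ random points form an $\varepsilon$-net in VC dimension $d$. They also construct random set systems whose nets need $(d-2+\frac{2}{d+2}-o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ points \cite{KPW}. Together these facts place the extremal fraction between $(d-2+\frac2{d+2})/d$ and the trivial value $1$. For $d=2$ this interval is $[1/4,1]$, and the answer proved here is $1/2$. For lines in the real plane, Balogh and Solymosi obtained lower bounds on nets by hypergraph containers \cite{BS}, and Hoshen and Samotij recently found the optimal order \cite{HS}. Random set cover with fully independent incidences goes back to Vercellis \cite{Ver}. Over finite fields, Kim, Lund, Pham and Yoo locate the threshold at which a random point set becomes blocking \cite{KLPY}, and Alon asks how small a blocking set inside a random half of a projective plane can be \cite{Alon}. Our lower bounds treat the sparse affine form of that question in every fixed dimension.

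Several ingredients are borrowed. The upper bound uses the long ghost sample of \cite{KPW}, the sample-and-repair scheme for nets \cite{AES}, and an exposure process resembling the canonical decision tree of the switching lemma \cite{Has}. The lower bounds use Razborov's replacement of a disjunction by a random parity \cite{Raz}, the fingerprint principle of the container method \cite{BMS,ST}, and the smoothed Good--Toulmin estimator \cite{GT,OSW}.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{The length law.} In VC or Littlestone dimension $d$, a fraction $1/d-o(1)$ of a random forcing context can be deleted, and in general no larger fraction can (Theorems~\ref{thm:upper} and~\ref{thm:law}).
\item \textbf{Uniform elimination.} A second-moment condition on one example controls the number of hypotheses left by every subcontext, down to the scale at which selection starts to help (Theorem~\ref{thm:uniform}).
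\item \textbf{An explicit extremal family.} For linear functions with exact-match labels, a context of length $Q^{1+o(1)}$ past the forcing threshold has shortest certificate $(d-1+o(1))Q\ln Q$ (Theorem~\ref{thm:sharp}).
\item \textbf{Persistence in long contexts.} The order $Q\ln Q$ persists up to context length $Q^{d-\gamma}$, and the exponent $d$ is optimal (Theorem~\ref{thm:long}). The same bounds hold for blocking sets inside random point sets (Corollary~\ref{cor:blocking}).
\end{enumerate}

\section{Random contexts and their certificates}\label{sec:setting}

Throughout, $d$ is fixed and implied constants may depend on it. ``With high probability'' means with probability tending to one. We write $[n]=\{1,\dots,n\}$.

\subsection{Rivals and forcing}

\begin{definition}[Task instance]
A \emph{task instance} consists of a finite input set $X$, a family $H\subseteq\{0,1\}^X$, a target $h^\ast\in H$, a query $x_0\in X$, and a probability measure $\mu$ on $X$. Its set of \emph{rivals} is
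\[
\Omega:=\{h\in H:h(x_0)\ne h^\ast(x_0)\}.
\]
For $h\in\Omega$ and $x\in X$ put
\[
D_h:=\{x\in X:h(x)\neq h^\ast(x)\},
\qquad
A(x):=\{h\in\Omega:x\in D_h\}.
\]
Thus $A(x)$ is the set of rivals eliminated by the example $(x,h^\ast(x))$.
\end{definition}

\begin{definition}[Certificate length]
A \emph{random context} consists of independent inputs $x_1,\dots,x_n$ of law $\mu$, labeled by $h^\ast$. The \emph{survivors} of $I\subseteq[n]$ are
\[
V(I):=\Omega\setminus\bigcup_{i\in I}A(x_i).
\]
The set $I$ is a \emph{certificate} if $V(I)=\varnothing$, and the context \emph{forces} the query if $[n]$ is a certificate. Let $C_n$ be the least size of a certificate, with $C_n=0$ if there is none.
\end{definition}

This is determination by the observed labels, as defined for finite deterministic task families in \cite{AA}.

\subsection{The two extremal questions}

The VC dimension of $H$ is the largest size of a set on which $H$ realizes every labeling. Its Littlestone dimension equals the optimal mistake bound for learning $H$ online, and is at least its VC dimension \cite{Lit}.

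\begin{problem}[Dimension bounds on certificate length]\label{prob:length}
Let $B_d^{\mathrm{VC}}(n)$ be the supremum of $\E C_n$ over task instances of VC dimension at most $d$. Define $B_d^{\mathrm L}(n)$ in the same way for Littlestone dimension. Find their asymptotics as $n\to\infty$.
\end{problem}

\begin{problem}[Gain from selection]\label{prob:selection}
How far can $|V(I)|$ be moved from its mean by choosing $I$, of a given size, after seeing the context?
\end{problem}

We use two standard facts. By the Sauer--Shelah lemma \cite{Sau}, in VC dimension at most $d$ the sets $D_h$ have at most $(N+1)^d$ distinct \emph{traces} $\{i:x_i\in D_h\}$ on any sequence of $N$ inputs. By the Efron--Stein inequality \cite[Corollary~3.2]{BLM}, if $g$ is a function of independent bits and changing bit $j$ changes $g$ by at most $a_j$, then
\begin{equation}\label{eq:ES}
\Var g\le\frac14\sum_j a_j^2 .
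\end{equation}

\section{Compression as delayed exposure}\label{sec:upper}

We keep the first $m$ examples and use only a few of the remaining $s=n-m$. For large $n$ put
\[
\ell:=\ln n,\qquad
\varepsilon:=\frac{d\ln(n\ell)}{n},\qquad
s:=\Bigl\lfloor\frac1\varepsilon\ln\frac{n}{\ell^4}\Bigr\rfloor,\qquad
m:=n-s .
\]
Then
\begin{equation}\label{eq:params}
m=\Bigl(1-\frac1d\Bigr)n+O\Bigl(\frac{n\ln\ell}{\ell}\Bigr),\qquad
e^{\varepsilon s}\le\frac n{\ell^4},\qquad
\varepsilon n=O(\ell).
\end{equation}
Fix a task instance of VC dimension at most $d$. Call a rival $h$ \emph{wide} if $\mu(D_h)>\varepsilon$ and \emph{narrow} otherwise.

\begin{lemma}[Wide rivals leave few traces]\label{lem:wide}
Let $Y$ be the number of distinct traces on $[n]$ of wide rivals in $V([m])$. Then $\E Y=O(n/\ell^4)$.
\end{lemma}

\begin{proof}
Draw $N=\lceil n\ell\rceil$ further inputs and put $k=\varepsilon N-\sqrt{2\varepsilon N}$. Let $Y'$ count the traces on $[n+N]$ that have at least $k$ elements and avoid $[m]$. Given the first $n$ inputs, choose one wide rival for each trace counted by $Y$. The number of new inputs in its set $D_h$ stochastically dominates $\Bin(N,\varepsilon)$, so by Chebyshev's inequality it is at least $k$ with probability at least $1/2$. Distinct traces stay distinct when extended. Hence $\E Y\le2\E Y'$.

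By exchangeability, $\E Y'$ is unchanged if $[m]$ is replaced by an independent uniform $m$-subset of $[n+N]$. Such a subset avoids a given set of at least $k$ indices with probability at most $\exp(-km/(n+N))$. Since $\varepsilon N\ge\ell^2$, we have $k/(n+N)=\varepsilon(1-O(1/\ell))$. By \eqref{eq:params} the last probability is therefore $O(e^{-\varepsilon m})$. The number of traces is at most $(n+N+1)^d=O(e^{\varepsilon n})$. Thus $\E Y'=O(e^{\varepsilon s})=O(n/\ell^4)$.
\end{proof}

No such count is available for narrow rivals, whose disagreement sets can have arbitrarily small measure. For them we use the fact that the context forces the query.

\begin{lemma}[Narrow rivals need few repairs]\label{lem:narrow}
There is a random set $J\subseteq[n]\setminus[m]$ with $\E|J|=O(n/\ell^2)$ such that, with probability at least $1-n^{-1/3}$, either the context does not force the query or $V([m]\cup J)$ contains no narrow rival.
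\end{lemma}

\begin{proof}
Condition on $x_1,\dots,x_m$ and fix an order on $\Omega$. We maintain a region $W\subseteq X$, initially empty, and the set $J=\{i>m:x_i\in W\}$. Only $J$ and the values $x_i$ for $i\in J$ are revealed. Run at most $R=\lfloor n/\ell^3\rfloor$ rounds of the following process.

If $V([m]\cup J)$ contains no narrow rival, stop. Otherwise take its first narrow rival $h$, replace $W$ by $W\cup D_h$, and update $J$. If $J$ did not grow, then $h$ survives the whole context, and we stop. In both stopping cases the conclusion of the lemma holds.

Given the history before a round, the unrevealed inputs are independent with law $\mu(\,\cdot\mid X\setminus W)$. Moreover $\mu(W)\le R\varepsilon=O(\ell^{-2})$. Each unrevealed input therefore lies in $D_h$ with probability at most $\varepsilon'=\varepsilon/(1-R\varepsilon)$. Since $s\varepsilon'=s\varepsilon+O(1/\ell)$ and $s(\varepsilon')^2\to0$, the round stops the process with conditional probability at least
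\[
(1-\varepsilon')^s=(1+o(1))e^{-\varepsilon s}\ge\frac{\ell^4}{2n}.
\]
The probability of completing $R$ rounds without stopping is at most $\exp(-R\ell^4/(2n))\le n^{-1/3}$. Each round adds at most $s\varepsilon'=O(\ell)$ indices in expectation, so $\E|J|=O(R\ell)=O(n/\ell^2)$.
\end{proof}

\begin{theorem}[Distribution-free compression]\label{thm:upper}
Uniformly over task instances of VC dimension at most $d$, where $d\ge1$,
\[
\E C_n\le\Bigl(1-\frac1d\Bigr)n+O\Bigl(\frac{n\ln\ln n}{\ln n}\Bigr).
\]
The same bound holds for $C_n$ itself with probability $1-O(1/\ln n)$.
\end{theorem}

\begin{proof}
Suppose the context forces the query and the conclusion of Lemma~\ref{lem:narrow} holds. Every trace counted by $Y$ is then nonempty. The set $[m]\cup J$, together with one index from each such trace, is a certificate. Hence
\[
\E\max\{C_n-m,0\}\le\E|J|+\E Y+n\cdot n^{-1/3}=O(n/\ell^2).
\]
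Markov's inequality gives $\Prb(C_n>m+n/\ell)=O(1/\ell)$. Both claims now follow from \eqref{eq:params}.
\end{proof}

The proof explains the constant. Withholding a fraction $\delta$ of the context creates at most $n^{d\delta+o(1)}$ repairs, and this is negligible while $\delta<1/d$. The construction runs in time polynomial in $n$, $|X|$ and $|H|$ when the instance is given explicitly.

\section{Example selection as a discrepancy problem}\label{sec:uniform}

A lower bound on $C_n$ must exclude exponentially many subcontexts. Chebyshev's inequality gives only a polynomially small failure probability for each. We obtain an exponential bound by passing to a minimal exceptional subcontext, in which every example is atypical relative to all the others.

\subsection{Balanced elimination}

\begin{definition}[Discrepancy and balance]
Fix a finite set $\Omega$ of size $M$ and $0<p\le1/2$. For $A\subseteq\Omega$ and $f:\Omega\to\R$ put
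\[
\Delta(A,f):=\sum_{h\in\Omega}f(h)\bigl(\one_A(h)-p\bigr).
\]
A random set $A\subseteq\Omega$ is \emph{$p$-balanced} if $\Prb(h\in A)=p$ for every $h$ and
\[
\E\,\Delta(A,f)^2\le p\sum_{h\in\Omega}f(h)^2\qquad\text{for every }f.
\]
\end{definition}

Pairwise independent events $\{h\in A\}$ of probability $p$ give a $p$-balanced set. In this section $A_1,A_2,\dots$ are independent copies of a $p$-balanced set, and $V(I)=\Omega\setminus\bigcup_{i\in I}A_i$. Define
\[
\Lambda_b:=M(1-p)^b,\qquad Z(I):=\frac{|V(I)|}{\Lambda_{|I|}}.
\]
For $i\in I$ we have $|V(I)|=(1-p)|V(I\setminus\{i\})|-\Delta(A_i,\one_{V(I\setminus\{i\})})$. This gives the deterministic identity
\begin{equation}\label{eq:increment}
Z(I\setminus\{i\})-Z(I)=\frac{\Delta(A_i,\one_{V(I\setminus\{i\})})}{\Lambda_{|I|}}.
\end{equation}

\begin{lemma}[Simultaneous discrepancy is exponentially rare]\label{lem:block}
Fix $L\subseteq\Omega$ with $N:=|L|\ge1$, an integer $s\ge1$, and $0<\eta\le1$. For $i\in[s]$ let $L_i:=L\setminus\bigcup_{j\in[s]\setminus\{i\}}A_j$. Put
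\[
\theta:=p+\frac1{pN},\qquad \kappa:=\frac{(1+ps)\theta}{\eta^2}.
\]
Then
\[
\Prb\bigl(|\Delta(A_i,\one_{L_i})|\ge\eta pN\text{ for every }i\in[s]\bigr)\le\bigl(10\kappa^{1/8}\bigr)^s.
\]
\end{lemma}

\begin{proof}
We may assume $10\kappa^{1/8}<1$. Call $j$ \emph{large} if $|A_j\cap L|>2pN$. By balance, this has probability at most $1/(pN)\le\theta$. The probability that at least $s/2$ indices are large is thus at most $(2\theta^{1/2})^s$.

For disjoint $J,U\subseteq[s]$ and $i\notin J\cup U$, define
\begin{align*}
f_{J,U}(h)&:=\one_{L\setminus\bigcup_{j\in J}A_j}(h)\,(-1)^{|\{j\in U:\,h\in A_j\}|},\\
c_{ij}&:=|A_i\cap A_j\cap L|+p|A_j\cap L|,\\
T_i(J,U)&:=\Delta(A_i,f_{J,U})^2+\sum_{j\in U}c_{ij}^2.
\end{align*}
Note that $T_i(J,U)$ depends only on $A_i$ and the sets indexed by $J\cup U$. Put $\alpha=\eta pN/2$.

\emph{Step 1: one test detects many indices.}
Fix an outcome in the event of the lemma for which the set $J$ of large indices has size less than $s/2$. Let $G=[s]\setminus J$. Fix $i\in G$ and let $U$ be a uniform subset of $G\setminus\{i\}$. If $h$ lies in some $A_j$ with $j\in G\setminus\{i\}$, the sign in $f_{J,U}(h)$ is uniform. Otherwise that sign is $+1$. Hence $\E_Uf_{J,U}=\one_{L_i}$, and
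\[
|\E_U\,\Delta(A_i,f_{J,U})|\ge2\alpha.
\]
Adding $j$ to $U$ or removing it changes $\Delta(A_i,f_{J,U})$ by at most $2c_{ij}$. By \eqref{eq:ES}, its variance over $U$ is at most $\nu_i:=\sum_{j\in G\setminus\{i\}}c_{ij}^2$.

If $\nu_i\le\alpha^2/2$, Chebyshev's inequality gives $|\Delta(A_i,f_{J,U})|\ge\alpha$ with probability at least $1/2$. If $\nu_i>\alpha^2/2$, then $\sum_{j\in U}c_{ij}^2\ge\alpha^2/4$ with probability at least $1/2$, because $U$ and its complement in $G\setminus\{i\}$ have the same law. In both cases $T_i(J,U)\ge\alpha^2/4$ with probability at least $1/2$.

Now let $U$ be a uniform subset of $G$. Each $i\in G$ lies outside $U$ and satisfies this inequality with probability at least $1/4$. By averaging, there are pairwise disjoint $J,U,E\subseteq[s]$ such that
\begin{equation}\label{eq:witness}
|E|\ge s/8,\qquad\text{no index in $U$ is large},\qquad T_i(J,U)\ge\alpha^2/4\quad\text{for all }i\in E.
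\end{equation}

\emph{Step 2: each test rarely succeeds.}
Fix one of the at most $4^s$ disjoint triples $(J,U,E)$ with $|E|\ge s/8$. Condition on the sets indexed by $J\cup U$, and suppose no index in $U$ is large. The variables $T_i(J,U)$ for $i\in E$ are now independent. Balance gives $\E\,\Delta(A_i,f_{J,U})^2\le pN$. For $j\in U$,
\[
c_{ij}=\Delta(A_i,\one_{A_j\cap L})+2p|A_j\cap L|,
\]
and the first term has mean zero. So $\E c_{ij}^2\le2p^2N+16p^4N^2$, and
\[
\E T_i(J,U)\le(pN)^2\Bigl(\frac1{pN}+ps\Bigl(\frac2{pN}+16p\Bigr)\Bigr)\le16(1+ps)\theta\,(pN)^2.
\]
By Markov's inequality, $\Prb(T_i(J,U)\ge\alpha^2/4)\le256\kappa<1$. The triple therefore satisfies \eqref{eq:witness} with probability at most $(256\kappa)^{s/8}=(2\kappa^{1/8})^s$.

The total probability is at most $(2\theta^{1/2})^s+(8\kappa^{1/8})^s$. Since $\theta\le\kappa<1$, this is at most $(10\kappa^{1/8})^s$.
\end{proof}

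Each of the $s$ events in the lemma depends on all $s$ examples. The random parity replaces the $s$ functions $\one_{L_i}$ by one function that depends on only part of the block. The other examples are then tested against it independently.

\subsection{All subcontexts at once}

\begin{theorem}[Uniform elimination]\label{thm:uniform}
Fix $d\ge1$ and $0<\gamma\le1$, and put $c=\gamma^2/(1600d)$. The following holds for all sufficiently small $p$. Let $A_1,\dots,A_n$ be independent copies of a $p$-balanced subset of $\Omega$, where $M\le p^{-d}$ and $n\le p^{-1-c}$. Then, with probability at least $1-p^c$,
\[
\Bigl|\frac{|V(I)|}{M(1-p)^{|I|}}-1\Bigr|\le p^c
\qquad\text{for every }I\subseteq[n]\text{ with }M(1-p)^{|I|}\ge p^{-1-\gamma}.
\]
\end{theorem}

\begin{proof}
Call a size $b$ \emph{admissible} if $\Lambda_b\ge p^{-1-\gamma}$. We may assume that $0$ is admissible. Every admissible $b$ satisfies $(1-p)^b\ge p^d$, and hence $pb\le d\ln(1/p)$. Define the tolerance
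\[
\tau_b:=p^{2c}+p^{1+\gamma/16}\,b.
\]
For small $p$ and admissible $b$ we have $\tau_b\le p^c\le1/2$. Call $I$ \emph{bad} if its size is admissible and $|Z(I)-1|>\tau_{|I|}$. It suffices to bound the probability that a bad set exists.

\emph{Small sets.}
Put $a_i=|A_i|/M$. Then $a_i\le2p+(a_i-p)^2/p$, as one sees by considering $a_i\le2p$ and $a_i>2p$ separately. Balance gives
\[
\E\sum_{i\le n}\frac{(a_i-p)^2}{p}\le\frac nM\le p^{\gamma-c}.
\]
So this sum is at most $p^{3c}$ with probability at least $1-p^{\gamma-4c}$. On that event, every $I$ with $|I|\le b_0:=p^{-1+3c}$ satisfies
\[
1-3p^{3c}\le|V(I)|/M\le1
\qquad\text{and}\qquad
1-p^{3c}\le(1-p)^{|I|}\le1.
\]
Then $|Z(I)-1|\le3p^{3c}\le p^{2c}$, and $I$ is not bad.

\emph{Large sets.}
Fix $I$ of admissible size $b>b_0$. Put $\beta=\gamma/(16d)$, so that $\beta\gamma=100c$. Let $G$ consist of the $s=\lceil\beta b\rceil$ largest indices in $I$, and let $L=V(I\setminus G)$ and $N=|L|$.

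Suppose $I$ is bad and none of its proper subsets is bad. Then
\begin{equation}\label{eq:N}
\tfrac12\Lambda_{b-s}\le N\le2\Lambda_{b-s}.
\end{equation}
Also $|Z(I)-Z(I\setminus\{i\})|>\tau_b-\tau_{b-1}=p^{1+\gamma/16}$ for every $i\in I$. Since $(1-p)^s\ge(1-p)p^{d\beta}\ge p^{\gamma/16}/2$, inequality \eqref{eq:N} gives $\Lambda_b\ge p^{\gamma/16}N/4$. By \eqref{eq:increment},
\begin{equation}\label{eq:allatypical}
|\Delta(A_i,\one_{V(I\setminus\{i\})})|\ge\eta pN\quad\text{for every }i\in G,
\qquad\text{where }\eta:=p^{\gamma/8}/4.
\end{equation}

To bound the probability of \eqref{eq:N} and \eqref{eq:allatypical}, condition on the sets indexed by $I\setminus G$. This fixes $L$. If \eqref{eq:N} holds, then $pN\ge p^{-\gamma}/2$. Event \eqref{eq:allatypical} is then the event of Lemma~\ref{lem:block} for the block $G$, with
\[
\theta\le3p^\gamma,\qquad\kappa\le48\bigl(1+d\ln(1/p)\bigr)p^{3\gamma/4}.
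\]
For small $p$ we have $10\kappa^{1/8}\le p^{\gamma/16}$. Hence $I$ is a minimal bad set with probability at most $p^{\gamma s/16}\le p^{6cb}$.

The number of sets of size $b>b_0$ is at most $(en/b)^b\le(ep^{-4c})^b$. Every bad set contains a minimal one. The probability that a bad set exists is therefore at most
\[
p^{\gamma-4c}+\sum_{b\ge1}(ep^{2c})^b\le p^c .\qedhere
\]
\end{proof}

This answers Problem~\ref{prob:selection} for balanced examples, and the stopping scale is optimal up to a factor $p^{-o(1)}$. Once $o(1/p)$ rivals survive in a forcing context, one can remove all of them by selecting one more example for each. That changes $\Lambda_{|I|}$ only by a factor $1-o(1)$.

\section{Linear task families with exact-match labels}\label{sec:linear}

From now on $d\ge2$, and $Q$ tends to infinity through prime powers.

\subsection{The family and its dimensions}

\begin{definition}[Exact-match linear instance]
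Let $X=\F_Q^d\times\F_Q$. For $w\in\F_Q^d$ define
\[
h_w(a,z):=\begin{cases}1,&w^\top a=z,\\0,&w^\top a\ne z.\end{cases}
\]
Fix a parameter $w^\ast$ and a nonzero vector $q$. The target is $h_{w^\ast}$, the query is $(q,(w^\ast)^\top q)$, and $\mu$ is uniform on the pairs $(a,z)$ with $z\ne(w^\ast)^\top a$.
\end{definition}

An example is thus a uniform input with a uniform wrong answer. Forcing the query means determining the value $w^\top q$, as in the linear family of \cite{AA}.

Write $w=w^\ast+u$, and attach to an example $(a,z)$ the point $y=a/(z-(w^\ast)^\top a)$. This point is uniform in $\F_Q^d$, and the example eliminates $w$ exactly when $u^\top y=1$. We may therefore regard the context as uniform points $y_1,\dots,y_n$, with
\[
\Omega=\{u:u^\top q\ne0\},\qquad A(y)=\{u\in\Omega:u^\top y=1\},\qquad M=Q^d-Q^{d-1},\qquad p=\frac1Q.
\]

\begin{proposition}[Basic parameters]\label{prop:basic}
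In the exact-match linear instance:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the VC dimension and the Littlestone dimension both equal $d$;
\item for uniform $y$, the set $A(y)$ is $p$-balanced;
\item $|A(y)|\le2pM$, and $|A(y)\cap A(y')|\le2p^2M$ whenever $y\ne y'$;
\item the least number of freely chosen rejections that force the query is $Q-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), the pairs $(e_1,0),\dots,(e_d,0)$ are shattered. An online learner can maintain the affine space of parameters consistent with the accepted pairs seen so far, and predict $1$ only if every parameter in it accepts. This learner errs only on accepted pairs, and each error lowers the dimension of the space. It makes at most $d$ mistakes.

For (ii), $u^\top y$ is uniform for each $u\ne0$. Partition $\Omega$ into classes of proportional vectors. Within a class $P$, the events $\{u\in A(y)\}$ are mutually exclusive, so $\sum_{u\in P}f(u)\one_{A(y)}(u)$ has second moment $p\sum_{u\in P}f(u)^2$. Two events from different classes are independent. The variances of the class sums therefore add.

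For (iii), one equation $u^\top y=1$ has at most $Q^{d-1}$ solutions, two distinct such equations have at most $Q^{d-2}$ common solutions, and $Q^d\le2M$.

For (iv), the $Q-1$ nonzero multiples of $q$ eliminate every rival. At least $M/Q^{d-1}=Q-1$ points are needed.
\end{proof}

\subsection{The length of the shortest certificate}

\begin{proposition}[Certificates inside a subspace]\label{prop:subspace}
Let $2\le j\le d$ and $n\ge Q^{d-j+1}(j\ln Q+2\ln\ln Q)$. With high probability the context forces the query and $C_n\le(j-1+o(1))Q\ln Q$.
\end{proposition}

\begin{proof}
Fix a $j$-dimensional subspace $W$ containing $q$. By Chebyshev's inequality, with high probability at least $Q(j\ln Q+\ln\ln Q)$ sample points lie in $W$. Given their number, they are independent and uniform on $W$. Whether they eliminate a rival $u$ depends only on the restriction of $y\mapsto u^\top y$ to $W$. There are fewer than $Q^j$ such restrictions. Each is nonzero, and so is eliminated by one point with probability $1/Q$.

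The expected number of restrictions that survive all these points is at most $1/\ln Q$. The expected number that survive the first $\lceil(j-1)Q\ln Q\rceil$ of them is at most $Q$. With high probability the former number is zero and the latter is at most $Q\ln\ln Q$. Keep the initial points and one further point for each restriction that they leave.
\end{proof}

\begin{theorem}[Sharp certificate length]\label{thm:sharp}
Suppose $Q(d\ln Q+2\ln\ln Q)\le n\le Q^{1+o(1)}$. With high probability the context forces the query and
\[
C_n=(d-1+o(1))\,Q\ln Q.
\]
\end{theorem}

\begin{proof}
Forcing and the upper bound are Proposition~\ref{prop:subspace} with $j=d$. Fix $0<\gamma<1/4$. If $b\le(d-1-2\gamma)Q\ln Q$, then
\[
\Lambda_b\ge(1-o(1))Q^{1+2\gamma}\ge p^{-1-\gamma}.
\]
Theorem~\ref{thm:uniform} applies by Proposition~\ref{prop:basic}(ii). With high probability it gives $V(I)\ne\varnothing$ for every $I$ of such a size. Since $\gamma$ is arbitrary, the lower bound follows.
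\end{proof}

\begin{theorem}[The length law]\label{thm:law}
For every fixed $d\ge1$,
\[
\lim_{n\to\infty}\frac{B_d^{\mathrm{VC}}(n)}n=\lim_{n\to\infty}\frac{B_d^{\mathrm L}(n)}n=1-\frac1d.
\]
For $d\ge2$, exact-match linear instances attain both limits.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives $0\le B_d^{\mathrm L}(n)\le B_d^{\mathrm{VC}}(n)\le(1-1/d+o(1))n$, which settles $d=1$. For $d\ge2$, let $Q$ be the largest prime with $Q(d\ln Q+2\ln\ln Q)\le n$. Consecutive primes have ratio tending to one, so $n=(d+o(1))Q\ln Q$. By Theorem~\ref{thm:sharp}, the exact-match linear instance has $\E C_n\ge(1-1/d-o(1))n$. Its Littlestone dimension is $d$ by Proposition~\ref{prop:basic}(i).
\end{proof}

This solves Problem~\ref{prob:length}. Dimension one guarantees sublinear certificates, and no larger dimension does. In particular, the bound of $d$ examples for the fully labeled linear family has no sublinear analogue in terms of either dimension once $d\ge2$.

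\section{Long contexts and persistence of the lower bound}\label{sec:long}

A longer context offers more subcontexts to choose from. To exclude all of them, the test of Lemma~\ref{lem:block} must be built from a small fraction $\sigma$ of the examples. The unbiased replacement for the parity would be $i\mapsto(1-1/\sigma)^i$, which is unbounded for $\sigma<1/2$. We use its Poisson smoothing, due to Orlitsky, Suresh and Wu \cite{OSW}, and include the calculation in the form needed.

\begin{lemma}[Smoothed Good--Toulmin weights]\label{lem:weights}
For $0<\sigma\le1/2$ and $0<\delta<1$ there is $v:\{0,1,2,\dots\}\to\R$ with $|v|\le\delta^{-2/\sigma}$ and
\[
\bigl|\E\,v(\Bin(k,\sigma))-\one_{\{k=0\}}\bigr|\le\delta\qquad\text{for every }k\ge0.
\]
\end{lemma}

\begin{proof}
Put $t=(1-\sigma)/\sigma\ge1$ and $r=2\ln(1/\delta)$. Let $P$ be Poisson with mean $r$, and define $v(i)=(-t)^i\,\Prb(P\ge i)$. Then $v(0)=1$ and $|v(i)|\le\E t^P=e^{r(t-1)}\le\delta^{-2/\sigma}$. For $k\ge1$,
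\begin{align*}
\E\,v(\Bin(k,\sigma))
&=(1-\sigma)^k\,\E\sum_{i\le P}(-1)^i\binom ki\\
&=(1-\sigma)^k\,\E\Bigl[(-1)^P\binom{k-1}P\Bigr]
=(1-\sigma)^ke^{-r}\mathcal L_{k-1}(r),
\end{align*}
where $\mathcal L_j(r)=\sum_i\binom ji(-r)^i/i!$ is the Laguerre polynomial. The classical inequality $|\mathcal L_j(r)|\le e^{r/2}$ for $r\ge0$ \cite[(7.21.3)]{Sze} bounds the absolute value by $e^{-r/2}=\delta$.
\end{proof}

For a set $S\subseteq\F_Q^d$, write $V(S)=\Omega\setminus\bigcup_{y\in S}A(y)$ and $Z(S)=|V(S)|/\Lambda_{|S|}$. Identity \eqref{eq:increment} applies unchanged.

\begin{definition}[Core]
A set $S\subseteq\F_Q^d$ is \emph{deficient} if
\[
Z(S)\le\frac12-\frac{|S|}{2Q\ln Q}.
\]
A \emph{core} is an inclusion-minimal deficient set.
\end{definition}

\begin{lemma}[Small cores are few]\label{lem:cores}
Every core has at least $Q/4$ points. Fix $0<\sigma\le1/2$ and put $c=\sigma^2/20$. For all sufficiently large $Q$ and all $b\le cQ\ln Q$, the number of cores of size $b$ is at most
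\[
\bigl(12e\,Q^{(2d+1)\sigma}\bigr)^b.
\]
\end{lemma}

\begin{proof}
Let $S$ be a core of size $b$. Proposition~\ref{prop:basic}(iii) gives $1/2\ge Z(S)\ge1-2pb$, so $b\ge Q/4$. Now assume $b\le cQ\ln Q$ and put $\eta=Q^{-3c}$. Minimality gives $Z(S\setminus\{y\})-Z(S)>p/(2\ln Q)$ for every $y\in S$. Also $\Lambda_b\ge Me^{-2pb}\ge MQ^{-2c}$. By \eqref{eq:increment}, for large $Q$,
\begin{equation}\label{eq:core}
\Delta\bigl(A(y),\one_{V(S\setminus\{y\})}\bigr)\ge\eta pM\qquad\text{for every }y\in S.
\end{equation}

Take $v$ from Lemma~\ref{lem:weights} with $\delta=\eta/6$, and put $K=\delta^{-2/\sigma}$. Since $3c(4/\sigma+2)\le3\sigma/4$, for large $Q$ we have
\begin{equation}\label{eq:K}
32K^2/\eta^2\le Q^\sigma.
\end{equation}
For any $U\subseteq\F_Q^d$ define
\[
f_U(u):=v\bigl(|\{y\in U:u\in A(y)\}|\bigr),\qquad
\mathcal C(U):=\{y\in\F_Q^d:\Delta(A(y),f_U)\ge\eta pM/4\}.
\]
The set $\mathcal C(U)$ depends on $U$ alone. Balance, Markov's inequality and \eqref{eq:K} give
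\begin{equation}\label{eq:container}
|\mathcal C(U)|\le Q^d\,\frac{16\,pK^2M}{(\eta pM)^2}\le\frac{32K^2}{\eta^2}\,Q\le Q^{1+\sigma}.
\end{equation}

Form $U\subseteq S$ by keeping each point independently with probability $\sigma$. Fix $y\in S$ and condition on $y\notin U$. By Lemma~\ref{lem:weights}, $\E f_U$ differs from $\one_{V(S\setminus\{y\})}$ by at most $\delta$ at each rival. Since $\sum_u|\one_{A(y)}(u)-p|\le3pM$, inequality \eqref{eq:core} gives
\[
\E\,\Delta(A(y),f_U)\ge\eta pM-3\delta pM=\eta pM/2.
\]
Changing the membership of $y'\ne y$ in $U$ changes $\Delta(A(y),f_U)$ by at most
\[
2K\bigl(|A(y)\cap A(y')|+p|A(y')|\bigr)\le8Kp^2M.
\]
By \eqref{eq:ES}, Chebyshev's inequality and \eqref{eq:K},
\[
\Prb\bigl(y\notin\mathcal C(U)\bigm|y\notin U\bigr)\le\frac{256\,bK^2p^2}{\eta^2}\le8Q^{\sigma-1}\ln Q\le\sigma.
\]
Thus $W=U\cup(S\setminus\mathcal C(U))$ has expected size at most $2\sigma b$. Fix a choice of $U$ with $|W|\le2\sigma b$.

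An ordering of $S$ can now be described in three steps. Mark each position as belonging to $U$, to $W\setminus U$, or to $S\setminus W$. Give the points of $W$. Choose each remaining point from $\mathcal C(U)$. By \eqref{eq:container} there are at most $3^bQ^{2d\sigma b}Q^{(1+\sigma)b}$ descriptions. Each core has $b!\ge(b/e)^b\ge(Q/(4e))^b$ orderings. Dividing gives the stated bound.
\end{proof}

\begin{theorem}[Persistence in long contexts]\label{thm:long}
Fix $0<\gamma<1$ and put $c=\gamma^2/(20(4d+2)^2)$. If $n\le Q^{d-\gamma}$, then with high probability the exact-match linear context contains no certificate with at most $cQ\ln Q$ examples. Consequently, with high probability,
\[
C_n=\Theta(Q\ln Q)\qquad\text{whenever}\qquad Q(d\ln Q+2\ln\ln Q)\le n\le Q^{d-\gamma},
\]
with constants depending only on $d$ and $\gamma$.
\end{theorem}

\begin{proof}
The distinct points of such a certificate form a set $S$ with $Z(S)=0$ and $|S|\le Q\ln Q$. This set is deficient, so it contains a core of size at most $cQ\ln Q$. A fixed set of $b$ points is contained in the sample with probability at most $(n/Q^d)^b\le Q^{-\gamma b}$. Apply Lemma~\ref{lem:cores} with $\sigma=\gamma/(4d+2)$. The probability that the sample contains such a core is at most
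\[
\sum_{b\ge Q/4}\bigl(12e\,Q^{-\gamma/2}\bigr)^b=o(1).
\]
Forcing and the upper bound on $C_n$ follow from Proposition~\ref{prop:subspace} with $j=d$.
\end{proof}

The exponent $d$ cannot be raised. If $n\ge Q^d(\ln Q+\ln\ln Q)$, a union bound shows that all $Q-1$ nonzero multiples of $q$ appear with probability at least $1-1/\ln Q$, and then $C_n=Q-1$.

\begin{corollary}[Blocking sets inside random point sets]\label{cor:blocking}
Draw $n\ge Q(d\ln Q+2\ln\ln Q)$ independent uniform points of $\F_Q^d$. With high probability they meet every affine hyperplane. The smallest subset that does so has, with high probability, size $(d-1+o(1))Q\ln Q$ if $n\le Q^{1+o(1)}$, and size $\Theta(Q\ln Q)$ if $n\le Q^{d-\gamma}$ for a fixed $0<\gamma<1$.
\end{corollary}

\begin{proof}
Such a subset meets each hyperplane $\{y:u^\top y=1\}$ with $u\in\Omega$, so it is a certificate. Theorems~\ref{thm:sharp} and~\ref{thm:long} give the lower bounds. There are fewer than $2Q^d$ affine hyperplanes, each of measure $1/Q$. The whole sample misses at most $2/\ln^2Q$ of them in expectation, and its first $\lceil(d-1)Q\ln Q\rceil$ points miss at most $2Q$. Adding one point for each missed hyperplane gives the upper bound.
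\end{proof}

\section{Problems that remain open}\label{sec:open}

\begin{problem}[A staircase for certificate length]
Let $n=Q^a$ with $1<a<d$ and $a$ not an integer. Does $C_n/(Q\ln Q)$ converge in probability to $d-\lfloor a\rfloor$ in the exact-match linear instance?
\end{problem}

Proposition~\ref{prop:subspace} with $j=d-\lfloor a\rfloor+1$ proves the upper bound. Theorem~\ref{thm:long} gives a positive lower bound, and Theorem~\ref{thm:uniform} gives one that tends to $d-1$ as $a\to1$. A positive answer would mean that additional context shortens certificates only at isolated exponents.

\begin{problem}[Growing dimension]
For which functions $d=d(n)$ is $n-B_d^{\mathrm{VC}}(n)$ asymptotic to $n/d$?
\end{problem}

Theorem~\ref{thm:law} covers constant $d$. The exponent $c$ in Theorem~\ref{thm:uniform} decreases with $d$, so rapidly growing dimension needs a further argument.

\section{Scope and limitations}\label{sec:scope}

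The results concern logical forcing by noiseless labels. They make no claim about the behavior of a trained language model. Independence of the examples is essential for the upper bound, since an adversarial context can be incompressible at dimension one \cite{BHPS}. The extremal instance in Theorem~\ref{thm:law} changes with $n$, as it must, because a fixed finite family has bounded certificate length. All estimates are asymptotic for fixed $d$, and the auxiliary constants have not been optimized. Corollary~\ref{cor:blocking} does not cover point sets of constant density, which are the subject of Alon's question \cite{Alon}.

\section{Conclusion}

A bound of $d$ on VC or Littlestone dimension guarantees that a fraction $1/d$ of a random forcing context is asymptotically dispensable, and it guarantees no more. The finite-field linear family shows both extremes. With full labels it has certificates of at most $d$ examples. With rejected answers it has asymptotically the longest certificates that its dimension allows, because every subcontext eliminates rivals at the same rate until only $Q^{1+o(1)}$ remain.

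\end{document}
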